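# SADDLE-FUNCTIONS WITH RESPECT TO TWO DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a real locally convex Hausdorff space, and let $X=Y\oplus Z$ be a decomposition with continuous projections. We call a function *convex along* a subspace if its restriction to every translate of that subspace is convex, and we define *concave along* similarly. A *saddle-function* is a function $K$ which is concave along $Y$ and convex along $Z$. Rockafellar [12] attached to $K$ a monotone operator, equal to $(-\nabla_1K,\nabla_2K)$ in the differentiable case, and proved it maximal under suitable continuity assumptions.

In a parenthesis after Theorem 1 of [12], he cautions that the same $K$ might be a saddle-function for a second decomposition $X=Y'\oplus Z'$, and so have a second monotone operator. We ask what such a coincidence implies about $K$.

A finite continuous function on $X$ which is a saddle-function for both decompositions will be called a *double saddle-function*. The decompositions will be called *transversal* if

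$$Y+Y'=Z+Z'=X. \tag{1.1}$$

An ordinary saddle-function may have corners, and its monotone operator may have a bounded range with interior points. We shall see that a second, transversal decomposition makes $K$ behave like a solution of an elliptic equation.

In a Banach space, (1.1) forces every double saddle-function to have a locally Hölder continuous gradient (Theorem 2). Our main result determines the exponent for two orthogonal decompositions of a Hilbert space whose least angle is $\theta\in(0,\pi/2)$. In every dimension it is

$$\alpha=\tan(\theta/2), \tag{1.2}$$

and there is no such pair of decompositions for which it can be improved (Theorems 3 and 6). We do not determine the best exponent for general oblique pairs.

Two further consequences concern existence. In finite dimensions, (1.1) implies that the range of $\nabla K$ is an affine subspace. Thus $K$ has a saddle-point, without compactness or coercivity assumptions, unless it has a constant nonzero slope in some direction (Theorem 4). In a Banach space where the sums (1.1) are direct, a coercive double saddle-function which is bounded on bounded sets can exist only if martingale differences in $X$ are unconditional. A converse holds for spaces $E\oplus E$ (Theorem 5).

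We have not found the question in the literature. The nearest results known to us come from quasiconformal theory. Kovalev [8] proved quasisymmetry for nonconstant mappings of Hilbert space satisfying

$$\langle x_1-x_2,Tx_1-Tx_2\rangle\ge\delta\|x_1-x_2\|\,\|Tx_1-Tx_2\|,\qquad\delta>0.$$

Our operators need not satisfy such an inequality, and may even be skew. In the plane, the hypotheses for (1.2) make the reflected gradient quasiregular with distortion $\cot^2(\theta/2)$. Morrey's classical theorem then gives the exponent $\tan^2(\theta/2)$. Its improvement for gradients by Baernstein and Kovalev [1] is also of order $\theta^2$ for small $\theta$, whereas (1.2) is of order $\theta$. The smoothness criteria in [2] and [9] combine a convexity property with an upper estimate having a prescribed modulus. Here no modulus is assumed. Finally, §§5 and 6 owe much to Burkholder [4], [5], as will be indicated there.

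**2. Change of decomposition.** Let $P$ and $Q$ be the projections onto $Y$ and $Z$, and put $J=Q-P$. The set $\partial K(x)$ consists of the $x^*\in X^*$ such that

$$K(x+y)-K(x)\le\langle y,x^*\rangle,\qquad K(x+z)-K(x)\ge\langle z,x^*\rangle,\qquad\forall y\in Y,\ \forall z\in Z.$$

The monotone operator of [12] is $T=J^*\partial K$, and the saddle-points of $K$ are the solutions of $0\in\partial K(x)$. Primes will denote the corresponding objects for the second decomposition.

A basic transversal pair is given on $X=E\oplus E$, for $0<k\le1$, by

$$Y=\{(h,kh)\},\quad Z=\{(-kh,h)\},\quad Y'=\{(h,-kh)\},\quad Z'=\{(kh,h)\}, \tag{2.1}$$

where $h$ ranges over $E$. Let $E$ be a Hilbert space. Any $K(u,v)$ with Lipschitz gradient which is strongly concave in $u$ and strongly convex in $v$ is a double saddle-function for (2.1), once $k$ is small enough. So is $\langle Su,v\rangle$, for every $k$ and every bounded skew operator $S$.

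We begin by comparing $T$ and $T'$. The first assertion below amounts to identifying $\partial K$ with Clarke's generalized gradient, and we claim no novelty for it; compare [3, §4.3].

**THEOREM 1.** *For every double saddle-function, $\partial K=\partial'K$. Hence $T'=J'^*J^*T$, and the two decompositions give the same saddle-points. All double saddle-functions are everywhere Gâteaux differentiable if and only if $Y+Y'$ and $Z+Z'$ are dense in $X$.*

**PROOF.** Fix $x$, and let $d(v)$ be the one-sided derivative of $K$ at $x$ in the direction $v$. For a finite saddle-function on $R\oplus R$, directional derivatives exist and are sums of partial directional derivatives [11, Theorem 35.6]. Applying this to $(s,t)\mapsto K(x+sPv+tQv)$, we get

$$d(v)=d(Pv)+d(Qv).$$

Since $d$ is sublinear on $Z$ and superlinear on $Y$,

$$\sigma(v):=\sup_{w\in X}\,[d(w+v)-d(w)]=d(Qv)-d(-Pv), \tag{2.2}$$

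the supremum being attained at $w=-Pv$. Thus $x^*\in\partial K(x)$ if and only if $x^*\le\sigma$. The definition of $\sigma$ involves no decomposition, so $\partial K(x)=\partial'K(x)$.

The functions

$$q(v)=\sigma(v)+d(-v)=d(Qv)+d(-Qv),$$

$$p(v)=\sigma(v)-d(v)=-d(Pv)-d(-Pv)$$

are likewise independent of the decomposition. They are seminorms. They are continuous, because $d(z)\le K(x+z)-K(x)$ on $Z$ and $d(y)\ge K(x+y)-K(x)$ on $Y$. Now $q$ vanishes on $Y$, hence also on $Y'$, and $p$ vanishes on $Z$ and $Z'$. If the two sums are dense, then $p=q=0$, and $d$ is a continuous linear functional.

If one of the sums is not dense, it is annihilated by some nonzero $x^*$. Then $|x^*|$ or $-|x^*|$ is a nondifferentiable double saddle-function. This proves the theorem.

**3. Smoothness theorems.** Let $X$ now be a Banach space, with closed balls $B(a,r)$. We say that the two decompositions *admit the exponent* $\alpha$ if there is a constant $C$ such that every double saddle-function is differentiable and satisfies

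$$\|\nabla K(x)-\nabla K(x')\|\le C\,r^{-1-\alpha}\Big(\sup_{B(a,r)}|K|\Big)\|x-x'\|^\alpha,\qquad x,x'\in B(a,r/2), \tag{3.1}$$

on every ball where it is bounded. By continuity, there is such a ball about each point. In proving (3.1) we may suppose that $a=0$, $r=1$ and $|K|\le1$ on $B(0,1)$.

With this normalization, convexity or concavity in the direction $v$ gives

$$|K(x+v)-K(x)|\le8\|v\|\qquad\text{for }\|x\|\le\tfrac34,\ \|v\|\le\tfrac14. \tag{3.2}$$

Write $\Delta_vK(x)=K(x+v)+K(x-v)-2K(x)$. The following lemma, proved by the classical device of Marchaud, reduces (3.1) to an estimate of second differences.

**LEMMA 1.** *Let $X=X_1\oplus\dots\oplus X_m$, with projections of norm at most $\lambda$. Let $K$ be Gâteaux differentiable, convex or concave along each $X_i$, and bounded in absolute value by $1$ on $B(0,1)$. Suppose that $0<\alpha<1$ and*

$$|\Delta_vK(x)|\le b\|v\|^{1+\alpha}\qquad\text{for }\|x\|\le\tfrac34,\ v\in\textstyle\bigcup X_i,\ \|v\|\le\tfrac14. \tag{3.3}$$

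*Then $\nabla K$ is $\alpha$-Hölder on $B(0,1/2)$, with a constant depending only on $m,\lambda,b,\alpha$.*

**PROOF.** Take unit vectors $v,w\in\bigcup X_i$, and put $g(x)=\langle v,\nabla K(x)\rangle$. This derivative lies between the forward and backward difference quotients. Hence, for $\|x\|\le3/4$ and $0<t\le1/4$,

$$|g(x)|\le8,\qquad\big|g(x)-t^{-1}[K(x+tv)-K(x)]\big|\le bt^\alpha.$$

Fix $x\in B(0,5/8)$ and let $D(t)=g(x+tw)-g(x)$. For $0<t\le1/16$,

$$|D(2t)-2D(t)|\le4bt^\alpha+t^{-1}\big|\Delta_{tw}K(x+tw+tv)-\Delta_{tw}K(x+tw)\big|\le6bt^\alpha.$$

Choose $j$ with $1/16<2^jt\le1/8$. Iteration gives

$$|D(t)|\le16\cdot2^{-j}+3bt^\alpha\sum_{i\ge0}2^{i(\alpha-1)}\le C(b,\alpha)\,t^\alpha.$$

Points $x,x'\in B(0,1/2)$ at distance at most $1/(16m\lambda)$ are joined within $B(0,5/8)$ by $m$ segments parallel to the $X_i$, each of length at most $\lambda\|x-x'\|$. This gives the Hölder estimate for $g$ at nearby points, and $|g|\le8$ gives it at the others. Decomposing an arbitrary unit vector into its $m$ components, we obtain the estimate for $\nabla K$.

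**THEOREM 2.** *Any two transversal decompositions of a Banach space admit some exponent $\alpha>0$.*

**PROOF.** Gâteaux differentiability follows from Theorem 1. Let $\lambda\ge1$ bound $\|P\|$ and $\|Q\|$. By (1.1), $Q$ maps $Y'$ onto $Z$ and $P$ maps $Z'$ onto $Y$. The open mapping theorem yields a constant $\gamma$ such that each $z\in Z$ has a companion $y\in Y$ with

$$y+z\in Y',\qquad\|y\|\le\gamma\|z\|, \tag{3.4}$$

and such that the same holds with $(Y,Y')$ and $(Z,Z')$ interchanged. Put $L=16\lambda$, choose an integer $n\ge2\lambda L(2\gamma+3)$, and set

$$\rho=[2\lambda(1+\gamma)n^{n+1}]^{-1}.$$

Let $F$ be an even double saddle-function with $F(0)=0$ and $|F|\le1$ on $B(0,1)$. We claim that

$$|F|\le\rho/2\quad\text{on }B(0,\rho). \tag{3.5}$$

Note that $F\ge0$ on $Z$ and $F\le0$ on $Y$. By (3.2), $F$ is $L$-Lipschitz on $B(0,1/2)$.

Suppose that $y,z$ satisfy (3.4) and $n\|y\|+\|z\|\le1/2$. The points $z$, $-y$, $-2y-z$ are equally spaced on a line parallel to $Y'$. Concavity and evenness give

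$$F(z)+F(2y+z)\le2F(y).$$

Concavity along $Y$ gives

$$F(2y+z)\ge\Big(1-\frac2n\Big)F(z)+\frac2nF(ny+z)\ge\frac2n\big(F(ny)-L\|z\|\big).$$

Therefore

$$F(z)\le2\Big[F(y)-\frac{F(ny)}n\Big]+\frac{2L}n\|z\|. \tag{3.6}$$

If $\|z\|\le n\lambda\rho$, we may apply (3.6) to $(n^jy,n^jz)$ for $j=0,\dots,n-1$. Divide by $n^j$, use $F(z)\le n^{-j}F(n^jz)$, and add. The brackets telescope, leaving

$$nF(z)\le2\big[F(y)-n^{-n}F(n^ny)\big]+2L\|z\|\le2L(\gamma+1)\|z\|. \tag{3.7}$$

For $\|x\|\le\rho$, convexity along $Z$ and (3.7) now yield

$$F(x)\le\Big(1-\frac1n\Big)F(Px)+\frac1nF(Px+nQx)\le\frac{F(nQx)+L\|Px\|}n\le\frac{\lambda L(2\gamma+3)}n\|x\|\le\frac\rho2.$$

The same argument applies to $-F$, with the subspaces interchanged. This proves (3.5).

The function $(2/\rho)F(\rho x)$ satisfies the assumptions made on $F$. By induction, $|F|\le(\rho/2)^j$ on $B(0,\rho^j)$. Defining $\alpha\in(0,1)$ by $\rho^\alpha=1/2$, we get

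$$|F(x)|\le(2/\rho)\|x\|^{1+\alpha}\qquad\text{for }\|x\|\le1.$$

For a normalized $K$ and $\|x\|\le3/4$, apply this to $F(v)=\frac14\Delta_{v/4}K(x)$. The result is (3.3), and Lemma 1 finishes the proof.

We turn to the exact exponent. For orthogonal decompositions of a Hilbert space, define the *least angle* $\theta\in[0,\pi/2]$ by

$$\cos\theta=\max\{\|PP'\|,\|QQ'\|\}.$$

**THEOREM 3.** *Two orthogonal decompositions of a Hilbert space with least angle $\theta>0$ are transversal and admit the exponent $\tan(\theta/2)$. The constant in (3.1) depends only on $\theta$.*

**PROOF.** Since $\theta>0$, the sums $Y+Y'$ and $Z+Z'$ are closed and direct. Their orthogonal complements are $Z\cap Z'$ and $Y\cap Y'$, so (1.1) holds. By Theorem 2, every double saddle-function $K$ is continuously differentiable.

The two-subspace theorem of Halmos [6], in its symmetric graph form, gives an orthogonal splitting

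$$X=(Y\cap Z')\oplus(Z\cap Y')\oplus(E\oplus E) \tag{3.8}$$

which reduces $P$ and $P'$, and in whose last summand the parts of $Y,Z,Y',Z'$ are respectively

$$\{(h,Ah)\},\qquad\{(-Ah,h)\},\qquad\{(h,-Ah)\},\qquad\{(Ah,h)\}. \tag{3.9}$$

Here $A$ is self-adjoint, $0\le A\le I$, and $A$ and $I-A$ are injective.

Along each of the first two summands, $K$ is affine. If $E=\{0\}$, then $\theta=\pi/2$ and $K$ is the sum of an affine and a bilinear function, so (3.1) holds with $\alpha=1$ and an absolute constant. Otherwise, let $k$ be the least point of the spectrum of $A$. Then

$$\cos\theta=\|(I-A^2)(I+A^2)^{-1}\|=\frac{1-k^2}{1+k^2},$$

so that $k=\tan(\theta/2)\in(0,1)$.

We first show that $K$ is convex along $\{0\}\oplus E$. Fix $x\in X$, $h\in E$ and a positive integer $n$, and put $a_j=(A^jh,0)$, $b_j=(0,A^jh)$. Restrict $K$ to $x+\operatorname{span}\{a_j,b_j:0\le j\le2n\}$, and let $\tilde K$ be a mollification of this restriction. It is convex in the directions $b_j\pm a_{j+1}$ and concave in the directions $a_{j+1}\pm b_{j+2}$. Adding the second derivatives for the two signs, we obtain

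$$\partial^2_{b_j}\tilde K\ge-\partial^2_{a_{j+1}}\tilde K\ge\partial^2_{b_{j+2}}\tilde K,\qquad0\le j\le2n-2.$$

Chain these inequalities and let the mollifier shrink. It follows that

$$(\partial_s^2-\partial_t^2)\,K(x+sb_0+tb_{2n})\ge0$$

as a distribution on $R^2$. Since $I-A$ is injective, $b_{2n}\to0$ by the spectral theorem. The functions in the last display therefore converge locally uniformly to $K(x+sb_0)$, which must be convex in $s$. In the same way, $K$ is concave along $E\oplus\{0\}$. Hence, for fixed $x$,

$$\psi(h):=\Delta_{(0,h)}K(x)-\Delta_{(h,0)}K(x)=|\Delta_{(0,h)}K(x)|+|\Delta_{(h,0)}K(x)|. \tag{3.10}$$

Next we derive a monotonicity formula for $\psi$. Define

$$G(u,v)=\frac12\sum_{\varepsilon,\delta=\pm1}\big[K(x+(\varepsilon u,\delta v))-K(x+(\varepsilon v,\delta u))\big].$$

By (3.9), each bracket is convex in all the directions $(Aw,-w)$. Moreover

$$G(u,u)=0,\qquad G(0,h)=\psi(h),\qquad\nabla_1G(0,h)=0,$$

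the last because $G$ is even in $u$. Let $M=(I+A)^{-1}$ and $w=Mh$. Then $(0,h)+(Aw,-w)=(Aw,Aw)$, and the tangent inequality for a convex function gives

$$0=G(Aw,Aw)\ge\psi(h)-\langle Mh,\nabla\psi(h)\rangle. \tag{3.11}$$

Since this holds for all $h$, the function $t\mapsto e^{-t}\psi(e^{tM}h)$ is nondecreasing.

Finally, let $K$ be normalized, $\|x\|\le3/4$ and $0<\|h\|\le1/4$. Choose $t\ge0$ with $e^{t/(1+k)}\|h\|=1/4$. Since $\|M\|=1/(1+k)$, we have $\|e^{tM}h\|\le1/4$, and so

$$\psi(h)\le e^{-t}\psi(e^{tM}h)\le4(4\|h\|)^{1+k}.$$

By (3.10), estimate (3.3) holds with $\alpha=k$ and $b=64$ on the four orthogonal summands in (3.8). Lemma 1 gives the theorem.

**COROLLARY.** *Under the hypotheses of Theorem 2 or Theorem 3, and with the corresponding exponent $\alpha$, a double saddle-function satisfying $\sup_{B(0,r)}|K|=o(r^{1+\alpha})$ as $r\to\infty$ is affine.*

**PROOF.** Let $r\to\infty$ in (3.1).

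**4. A minimax theorem.** In this section $X$ is finite-dimensional. The dimensions of $Y,Z,Y',Z'$ add up to $2\dim X$, so (1.1) is equivalent to

$$Y\cap Y'=Z\cap Z'=\{0\}.$$

Transversality therefore passes to subspaces invariant under $P$ and $P'$, to the quotients by such subspaces, and to the dual decompositions $X^*=Z^\perp\oplus Y^\perp=Z'^\perp\oplus Y'^\perp$.

Call a set $S$ a *product* if $S=PS+QS$. We need three facts about a finite saddle-function $K$ from [11, §37, especially Theorems 37.4 and 37.5]. Its saddle-points form a closed convex product. The inverse of $\partial K$ is the subdifferential of a conjugate saddle-function $K^*$. The range of $\partial K$ lies between the convex product $\operatorname{dom}K^*$ and its relative interior. Product structure is also the obstruction used in [12, §4]. Here we use it for both decompositions at once.

**LEMMA 2.** *Assume (1.1). Let $S\ne X$ be a closed convex set with nonempty interior which is a product for both decompositions. Then $S$ has a boundary point at which $J^*\xi$ and $J'^*\xi$ are not both outer normals for any $\xi\ne0$.*

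**PROOF.** Take a boundary point nearest, in some Euclidean norm, to a given interior point. The normal cone there is a single ray, generated by $\nu$, say. Since $S$ is a product, $P^*\nu$ and $Q^*\nu$ are also normals. One of them must vanish, so $J^*\nu=\varepsilon\nu$ with $\varepsilon=\pm1$. Similarly $J'^*\nu=\varepsilon'\nu$.

If $\varepsilon=\varepsilon'$, then $\nu$ annihilates $Y+Y'$ or $Z+Z'$, which is impossible. Thus $\varepsilon'=-\varepsilon$. If now $J^*\xi=c\nu$ with $c>0$, then $J'^*\xi=-c\nu$, and this is not an outer normal.

**THEOREM 4.** *Let $K$ be a double saddle-function for transversal decompositions of a finite-dimensional space. Let $N$ be the subspace of all $v$ such that $\langle v,\nabla K(x)\rangle$ is independent of $x$. Then $\nabla K$ induces a homeomorphism*

$$X/N\longrightarrow\nabla K(0)+N^\perp.$$

*This mapping and its inverse are locally Hölder continuous. For orthogonal decompositions, both have the exponent $\tan(\theta/2)$.*

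**PROOF.** Clearly $\nabla K$ is constant on cosets of $N$ and takes its values in $\nabla K(0)+N^\perp$. We first show that each nonempty level set $F$ of $\nabla K$ is a single coset.

After a translation and the subtraction of an affine function, we may assume that $F$ is the set of saddle-points, that $0$ is in its relative interior, and that $K(0)=0$. Since $F$ is a product for both decompositions, $W=\operatorname{span}F$ is invariant under $P$ and $P'$. The set $S$ of saddle-points of $K|_W$ contains $F$, so it has interior points in $W$.

Suppose that $S\ne W$. Take the boundary point $x$ given by Lemma 2 in $W$, and let $x_j\to x$ with $x_j\in W\setminus S$. The gradients $\xi_j$ of $K|_W$ at $x_j$ are nonzero. The monotonicity of the two operators gives

$$\langle x_j-u,J^*\xi_j\rangle\ge0,\qquad\langle x_j-u,J'^*\xi_j\rangle\ge0,\qquad\forall u\in S.$$

Any cluster point of $\xi_j/\|\xi_j\|$ contradicts the choice of $x$. Hence $S=W$, and $K=0$ on $W$.

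Let $w\in W\cap Z$. Since $K\ge0$ on $Z$ and $K(tw)=0$, the gradient $\nabla K(tw)$ annihilates $Z$. For $y\in Y$, the function $t\mapsto K(tw+sy)/s$ is convex if $s>0$ and concave if $s<0$. Its limit as $s\to0$, namely $\langle y,\nabla K(tw)\rangle$, is therefore affine in $t$. This limit vanishes for small $t$, hence for all $t$. Thus $W\cap Z\subset F$. Symmetrically $W\cap Y\subset F$, and so $F=W$.

Monotonicity now gives $\langle x-w,J^*\nabla K(x)\rangle\ge0$ for all $x\in X$ and $w\in W$. Consequently $\nabla K(x)$ annihilates $JW=W$. This shows that $W\subset N$, and the reverse inclusion is clear. Thus $F=N$. In particular, $N$ is invariant under $P$ and $P'$.

Subtracting the linear function $\nabla K(0)$ and passing to $X/N$, we may now assume that $\nabla K$ is injective. Its range $\Omega$ is open, by invariance of domain. By the facts recalled above, $\Omega$ is the interior of a closed convex set which is a product for both dual decompositions.

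Suppose that $\Omega\ne X^*$, and take the boundary point $\xi$ given by Lemma 2 in $X^*$. Choose $x_j$ with $\nabla K(x_j)\to\xi$. Since $\xi\notin\Omega$, we have $\|x_j\|\to\infty$, and we may assume that $x_j/\|x_j\|\to v$. Dividing the two monotonicity inequalities by $\|x_j\|$ and passing to the limit, we get

$$\langle Jv,\xi-\nabla K(x)\rangle\ge0,\qquad\langle J'v,\xi-\nabla K(x)\rangle\ge0,\qquad\forall x\in X.$$

Both $Jv$ and $J'v$ are then outer normals at $\xi$, a contradiction. Thus $\nabla K$ is a homeomorphism onto $X^*$.

For either decomposition, the conjugate saddle-function is now given by

$$K^*(\xi)=\langle x,\xi\rangle-K(x),\qquad x=(\nabla K)^{-1}(\xi).$$

So $K^*$ is a double saddle-function on $X^*$, with gradient $(\nabla K)^{-1}$. Theorems 2 and 3 apply to both $K$ and $K^*$. In the orthogonal case, $X/N$ may be identified with the orthogonal complement of $N$, where the least angle is at least $\theta$. This gives the stated exponent.

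**COROLLARY.** *Under the hypotheses of Theorem 4, either $K$ has a saddle-point, or there is a vector $v$ such that $K(x+tv)=K(x)+t$ for all $x$ and $t$.*

**PROOF.** The range of $\nabla K$ contains $0$ exactly when $\nabla K(0)$ vanishes on $N$.

Finite dimension is needed here. Both alternatives fail for $K(u,v)=\sum_j(v_j^2-u_j^2+v_j)/j$ on $\ell^2\oplus\ell^2$, with the decompositions (2.1).

**5. Coercive functions.** Call $K$ *coercive* if $K(z)\to+\infty$ as $\|z\|\to\infty$ in $Z$, and $K(y)\to-\infty$ as $\|y\|\to\infty$ in $Y$. For a single decomposition, $\|Qx\|-\|Px\|$ is always a coercive saddle-function. With two decompositions, existence depends on the space.

A *transform* of a martingale $f_n=\sum_{j\le n}d_j$, $f_0=0$, is a martingale $g_n=\sum_{j\le n}\varepsilon_jd_j$ with constant signs $\varepsilon_j=\pm1$. A Banach space is a *UMD space* if, for some $\beta\ge1$, one always has $\|g_n\|_{L^2}\le\beta\|f_n\|_{L^2}$. It suffices to test finite Paley–Walsh martingales [7, Theorem 4.2.5], that is, those with $d_j=r_j\phi_j(r_1,\dots,r_{j-1})$ for independent symmetric signs $r_j$. UMD spaces are reflexive.

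Burkholder characterized UMD spaces by functions concave in two families of directions; see [4], [7, §4.5], and [13] for further properties of these functions. Part (a) below adapts his good-$\lambda$ argument. In part (b) we take his martingale envelope twice, in the manner of the operation Cav Vex from the theory of repeated games [10].

**THEOREM 5.** (a) *Let $X$ be a Banach space in which the sums (1.1) are direct and equal to $X$. If there is a coercive double saddle-function which is bounded on bounded sets, then $X$ is a UMD space.*

(b) *If $E$ is a UMD space with constant $\beta$, and $0<k\le1/(4\beta)$, then such a function exists on $E\oplus E$ for the decompositions (2.1).*

**PROOF.** (a) Replacing $K$ by a dilate of $K(x)+K(-x)-2K(0)$, we may assume that $K(0)=0$, that $K\ge0$ on $Z$, and that $K(z)\ge1$ for $z\in Z$ with $\|z\|\ge1$. By (3.2), $K$ is Lipschitz on bounded sets. Let $S$ be the bounded operator equal to $I$ on $Y$ and to $-I$ on $Y'$.

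Let $f$ be a finite Paley–Walsh martingale in $Z$ and $g$ a transform of it, and write $f^*=\max_n\|f_n\|$. The differences $(I+\varepsilon_jS)d_j$ of $f+Sg$ lie in $Y$ or $Y'$, so $K(f_n+Sg_n)$ is a supermartingale.

Suppose first that $g^*\le\delta\le1$ everywhere. Let $\tau$ be the first time that $\|f_n\|>1$, or the final time if there is none. Then $\|f_\tau\|\le3$, and

$$\mathbb P(f^*>1)\le\mathbb EK(f_\tau)\le\mathbb EK(f_\tau+Sg_\tau)+c\delta\le c\delta, \tag{5.1}$$

where $c$ depends only on $K$ and $S$.

For general $f$ and $g$, take $t>0$ and $0<\delta\le1/4$, and put

$$\mu=\inf\{n:\|f_n\|>t\},\qquad\sigma=\inf\{n:\|g_n\|>\delta t\ \text{ or }\ \|d_{n+1}\|>2\delta t\}.$$

These are stopping times, since $\|d_{n+1}\|$ is known at time $n$. Consider the martingale with differences $1_{\{\mu<j\le\sigma\}}d_j$. Its transform is bounded by $4\delta t$. On the event $\{f^*>3t,\ g^*\le\delta t\}$ we have $\sigma=\infty$ and $\|f_\mu\|\le2t$, so its norm exceeds $t$ at some time. Applying (5.1) conditionally on the history up to $\mu$, we get

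$$\mathbb P(f^*>3t,\ g^*\le\delta t)\le4c\delta\,\mathbb P(f^*>t).$$

Integration against $2t\,dt$ gives

$$\big(\tfrac19-4c\delta\big)\,\mathbb E(f^*)^2\le\delta^{-2}\,\mathbb E(g^*)^2.$$

For small $\delta$, this and Doob's inequality bound $\|f_n\|_{L^2}$ by a multiple of $\|g_n\|_{L^2}$. The roles of $f$ and $g$ are interchangeable, so $Z$ is a UMD space. The argument applied to $-K$ shows the same for $Y$, and hence for $X$.

(b) Let $\mathcal Y$ be the set of final values of finite, finitely valued martingales which start at $0$ and each of whose differences is either $Y$-valued or $Y'$-valued. Define $\mathcal Z$ in the same way from $Z$ and $Z'$. With $\Phi(u,v)=\|v\|^2-\|u\|^2$, put

$$H(x)=\inf_{\zeta\in\mathcal Z}\mathbb E\,\Phi(x+\zeta),\qquad K(x)=\sup_{\eta\in\mathcal Y}\mathbb E\,H(x+\eta).$$

Each $\zeta\in\mathcal Z$ has the form $(kg_n,f_n)$, where $g$ is a transform of $f$. Let $m=\|v+f_n\|_{L^2}$. Then $m\ge\|v\|$, so $k\|g_n\|_{L^2}\le2k\beta m\le m/2$. Hence

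$$\mathbb E\,\Phi((u,v)+\zeta)\ge m^2-2\|u\|^2-\tfrac12m^2\ge\tfrac12\|v\|^2-2\|u\|^2.$$

There is a symmetric upper bound for $\eta\in\mathcal Y$. Since $H\le\Phi$ and $H\le K$, we conclude that

$$\tfrac12\|v\|^2-2\|u\|^2\le H(u,v)\le K(u,v)\le2\|v\|^2-\tfrac12\|u\|^2. \tag{5.2}$$

Suppose that $x=sx_1+(1-s)x_2$, where $0<s<1$ and $x_1-x_2$ lies in $Z$ or $Z'$. Move from $x$ to $x_1$ or $x_2$ with probabilities $s$ and $1-s$, and continue with a nearly optimal martingale for the point reached. If the two continuations are run on disjoint time intervals, the resulting martingale is admissible. Thus $H(x)\le sH(x_1)+(1-s)H(x_2)$, and $H$ is convex along $Z$ and $Z'$.

By the same reasoning, $K$ is concave along $Y$ and $Y'$. It is also convex along $Z$ and $Z'$, being a supremum of averages of translates of $H$. By (5.2) it is coercive and bounded on bounded sets, and by (3.2) it is continuous. This proves (b).

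**6. An extremal example.** It remains to show that (1.2) is exact. Let $E\ne\{0\}$ be a Hilbert space and $0<\kappa<1$. With $s=\|u\|$ and $t=\|v\|$, define

$$U_\kappa(u,v)=\varphi(s,t)=(t-s)\big(\kappa\max\{s,t\}+\min\{s,t\}\big)^\kappa. \tag{6.1}$$

On the region $s\le t$ this is, up to sign and a scaling of the variables, Burkholder's function for the exponent $1+\kappa$ [5]. We have continued it antisymmetrically across $s=t$.

**LEMMA 3.** *The function $U_\kappa$ is convex in every direction $(a,b)$ with $\|a\|\le\kappa\|b\|$, and concave in every direction $(a,b)$ with $\|b\|\le\kappa\|a\|$.*

**PROOF.** For $0<s<t$, put $w=\kappa t+s$ and $\mu=\kappa+(1-\kappa)s/t\in[\kappa,1]$. Then

$$\varphi_s=-(1+\kappa)w^{\kappa-1}s,\qquad\varphi_t=(1+\kappa)w^{\kappa-1}\mu t.$$

Thus $\varphi_s=0$ at $s=0$, and $\varphi_s=-\varphi_t$ at $s=t$. Together with antisymmetry and homogeneity, this shows that $U_\kappa$ is continuously differentiable everywhere. Further,

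$$(\varphi_{ss},\varphi_{st},\varphi_{tt})=(1+\kappa)w^{\kappa-2}\big(-\kappa(t+s),\ \kappa(1-\kappa)s,\ \kappa^2(\kappa t+(2-\kappa)s)\big).$$

Let $a_1,b_1$ be the components of $a,b$ along $u,v$, and let $a_2,b_2$ be the norms of the orthogonal parts. The second derivative of $U_\kappa$ in the direction $(a,b)$ is

$$\varphi_{ss}a_1^2+2\varphi_{st}a_1b_1+\varphi_{tt}b_1^2+\frac{\varphi_s}sa_2^2+\frac{\varphi_t}tb_2^2=(1+\kappa)w^{\kappa-2}D,$$

where

$$D=w(\kappa^2\|b\|^2-\|a\|^2)+(1-\kappa)s(a_1+\kappa b_1)^2+w(\mu-\kappa^2)b_2^2. \tag{6.2}$$

If $\|a\|\le\kappa\|b\|$, all three terms are nonnegative. If $\|b\|\le\kappa\|a\|$, then

$$D\le w(\|b\|^2-\|a\|^2)+(1-\kappa)s(\|a\|+\kappa\|b\|)^2\le(1-\kappa)\big[(1+\kappa^2)^2s-(1+\kappa)w\big]\|a\|^2\le0,$$

because $w\ge(1+\kappa)s$. The identity $U_\kappa(u,v)=-U_\kappa(v,u)$ gives both signs for $0<t<s$ as well.

On a line, $s^2$ and $t^2$ are quadratic polynomials. A line through a point where $st(s-t)\ne0$ therefore meets the set $st(s-t)=0$ only finitely often. Since $U_\kappa$ is continuously differentiable, the lemma holds on such lines. It holds on all other lines by continuity.

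**THEOREM 6.** *For any two orthogonal decompositions of a Hilbert space with least angle $\theta\in(0,\pi/2)$, there is a double saddle-function, bounded on bounded sets, whose gradient is not Hölder continuous near $0$ with any exponent greater than $\tan(\theta/2)$.*

**PROOF.** Use (3.8) and (3.9), with $k=\tan(\theta/2)$. Choose $\kappa_j\in(k,1)$ decreasing to $k$, and let $\Pi_j\ne0$ be the spectral projection of $A$ for $[k,\kappa_j]$. Define

$$K(u,v)=\sum_{j\ge1}2^{-j}U_{\kappa_j}(\Pi_ju,\Pi_jv),$$

and let $K$ be constant along the first two summands of (3.8). The series converges uniformly on bounded sets. Since $\|\Pi_jAh\|\le\kappa_j\|\Pi_jh\|$, Lemma 3 shows that $K$ is a double saddle-function.

It is even, so $\nabla K(0)=0$, and also $K(0)=0$. If $\nabla K$ were Hölder continuous near $0$ with an exponent $\alpha>k$, we would have $K(x)=O(\|x\|^{1+\alpha})$ there. But for $h$ in the range of $\Pi_j$,

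$$K(0,h)\ge2^{-j}\kappa_j^{\kappa_j}\|h\|^{1+\kappa_j}.$$

Taking $\kappa_j<\alpha$ and letting $h\to0$ gives a contradiction, and the theorem follows.

When $k$ is an eigenvalue of $A$, as it always is in finite dimensions, one may take instead $U_k(\Pi u,\Pi v)$, with $\Pi$ the eigenprojection. This function is homogeneous of degree $1+k$. In that case the growth condition in the corollary of §3 is therefore exact too.

## References

1. A. Baernstein II and L. V. Kovalev, *On Hölder regularity for elliptic equations of non-divergence type in the plane*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **4** (2005), 295–317.
2. J. M. Ball, B. Kirchheim and J. Kristensen, *Regularity of quasiconvex envelopes*, Calc. Var. Partial Differential Equations **11** (2000), 333–359.
3. W. Bian and X. Chen, *Nonsmooth convex-concave saddle point problems with cardinality penalties*, arXiv:2403.17535.
4. D. L. Burkholder, *A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional*, Ann. Probab. **9** (1981), 997–1011.
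5. ———, *Explorations in martingale theory and its applications*, Lecture Notes in Math. 1464, Springer, Berlin, 1991, 1–66.
6. P. R. Halmos, *Two subspaces*, Trans. Amer. Math. Soc. **144** (1969), 381–389.
7. T. Hytönen, J. van Neerven, M. Veraar and L. Weis, *Analysis in Banach spaces*, Vol. I, Springer, Cham, 2016.
8. L. V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. London Math. Soc. (2) **75** (2007), 391–408.
9. V. Kryštof and L. Zajíček, *Functions on a convex set which are both ω-semiconvex and ω-semiconcave*, J. Convex Anal. **29** (2022), 837–856.
10. J.-F. Mertens and S. Zamir, *The value of two-person zero-sum repeated games with lack of information on both sides*, Internat. J. Game Theory **1** (1971), 39–64.
11. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.
12. ———, *Monotone operators associated with saddle-functions and minimax problems*, Nonlinear Functional Analysis, Proc. Sympos. Pure Math. 18, Part 1, Amer. Math. Soc., Providence, R.I., 1970, 241–250.
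13. I. S. Yaroslavtsev, *Fourier multipliers and weak differential subordination of martingales in UMD Banach spaces*, arXiv:1703.07817.
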